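# On the stiffest fixed beam and the loss of symmetry caused by a slope bound

Claude

*Autonomous unpublished manuscript*

### Abstract

We ask which fixed beam with depth in $[\alpha,\beta]$ deflects least under a symmetric downward load, when self-weight is neglected. It is never the thickest one. Without a slope bound it is unique and symmetric, and it can outperform the thickest beam by the sharp factor $(1+(\beta/\alpha)^{3/2})/2$. For loads on the central quarter of the span, it is symmetric for all such loads and all slope bounds if and only if $\beta/\alpha\le 2.3285\ldots$. Above this threshold there are symmetric design problems all of whose feasible beams are asymmetric. We give a numerical example, in which the margin is very small.

### Keywords

Optimal design, deflection constraints, slope constraints, feasibility, symmetry breaking

## 1 INTRODUCTION

The design of beams subject to deflection constraints has a long history (see, e.g., Barnett (1961), Shield and Prager (1970), Kanagasundaram and Karihaloo (1983)). Kirjner-Neto and Polak (1994) construct consistent approximations for a problem $\mathbf P$ of this kind, in which the depth of a fixed beam lies between $\alpha$ and $\beta$ and has slope at most $\gamma$. They assume that $\mathbf P$ is feasible, and they solve a symmetric example from a symmetric initial design. This suggests two questions. Which admissible beam deflects least, and hence decides feasibility? If some beam can carry a symmetric load, can a symmetric beam carry it?

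Several related facts are known. Hinges occur in optimal indeterminate beams (Masur (1975)), and cutting a member of a network can raise the weight that it supports (Cohen and Horowitz (1991)). Symmetric optima exist under convexity or quasi-convexity hypotheses (Guo et al. (2012)), and for the buckling of clamped columns (Cox and Overton (1992)). Asymmetric optima are known for discrete trusses (Stolpe (2010)) and have been computed in topology optimization (De Weer et al. (2026)). These results do not settle our questions, and we have not found them treated elsewhere. Slope bounds are usually regarded as a regularizing device (Niordson (1983)).

In this paper we study both questions for weightless beams under symmetric downward loads, with deflection as the only state constraint. Section 3 answers them for every such load when there is no slope bound. Section 4 shows that a slope bound can destroy symmetry. For loads on the central quarter of the span, it can do so exactly when $\beta/\alpha$ exceeds the real root of $2\rho^3-3\rho^2-3\rho-2$. We do not know whether the threshold is the same for other loads. In Section 5 we exhibit the loss of symmetry in the example of Kirjner-Neto and Polak, changing only its slope and deflection limits.

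## 2 THE MINIMUM DEFLECTION PROBLEM

**Beam model** Consider a fixed Euler-Bernoulli beam of length $L$, width $b$ and modulus $E$, with total load $F$. We map the span onto $[-1,1]$. Depths are measured in units of $\beta$, moments in units of $FL/4$, and downward deflections in units of $3FL^3/(4Eb\beta^3)$. Let $\rho\triangleq\beta/\alpha>1$ and $\Gamma\triangleq\gamma L/(2\beta)\in(0,\infty]$. From now on $\alpha=1/\rho$, and the admissible set is

$$H\triangleq\{h\mid \alpha\le h\le 1,\ |h'|\le\Gamma\}.\tag{2.1}$$

When $\Gamma=\infty$, we only require $h$ to be measurable. We write $H_s$ for the set of even elements of $H$, and $u\triangleq h^{-3}$.

Throughout, the load density $q$ is even, nonnegative and integrable, with $\int_0^1q=1$. We call it *central* if $q(x)=0$ for $|x|>1/4$. Let

$$f(x)\triangleq\int_0^1\max\{|x|,\xi\}\,q(\xi)\,d\xi,\qquad \eta\triangleq\frac14\int_0^1\xi^2q(\xi)\,d\xi,\qquad p_0\triangleq\frac12+\eta.\tag{2.2}$$

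Then $f$ is even, convex and $C^1$, with $f''=q$ and mean $\bar f=\frac12+2\eta$. For a central load, $f(x)=|x|$ when $|x|\ge1/4$, and $\eta\le1/64$.

The bending moment $M$, and the moment $m$ due to a point load at midspan, are

$$M(x)=c+tx-f(x),\qquad m(x)=e+\tau x-|x|,\tag{2.3}$$

where the constants are determined by requiring $Mu$ and $mu$ to be orthogonal to all affine functions. The deflection satisfies $y''=-Mu$ and $y(\pm1)=y'(\pm1)=0$. Integrals without limits are over $[-1,1]$.

**Problem formulation** We define

$$D(h)\triangleq\max|y|,\qquad Y(h)\triangleq y(0),\qquad D^*\triangleq\inf_HD,\qquad D_s^*\triangleq\inf_{H_s}D.$$

If the only state constraint is $|y|\le\delta$, then $\mathbf P$ is feasible exactly when $\delta\ge D^*$, and it has a symmetric feasible point exactly when $\delta\ge D_s^*$. For the thickest beam, $h\equiv1$, the moments are $M_0=\bar f-f$ and $m_0=\frac12-|x|$, and the maximum deflection is $D_0\triangleq\int_0^1f(x)(x-\frac12)\,dx$.

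Part (b) of the next lemma is the classical unit load formula.

**Lemma 2.1.** (a) Each of $M$ and $m$ has exactly two zeros, and is positive between them and negative outside. The deflection is nonnegative and $y'$ has exactly one interior zero. Hence $D\ge Y$ on $H$, and $D=Y$ on $H_s$.

(b) We have

$$Y(h)=\tfrac12\int Mmu,\tag{2.4}$$

and this remains true if an affine function is added to one of $M$, $m$.

(c) $Y$ attains its minimum on $H$ and on $H_s$. Every such minimizer $h$ satisfies $Y(h)<D_0$ and

$$\int\omega\,(\hat h-h)\le0\quad\text{for all }\hat h\in H,\qquad\text{where }\omega\triangleq Mmh^{-4}.\tag{2.5}$$

*Proof.* (a) By orthogonality, $M$ and $m$ change sign at least twice, and both are concave. Thus $y'$ increases from $0$, then decreases, and then increases to $0$.

(b) Integration by parts gives $2y(0)=-\int|x|Mu$. The rest follows from orthogonality.

(c) $Y$ is a continuous function of finitely many integrals that are linear in $u$. Minimizers therefore exist, by the Arzelà-Ascoli Theorem if $\Gamma<\infty$, and by weak\* compactness in $u$ otherwise. The variations of $M$ and $m$ are affine, so the derivative of $Y$ in the direction $\hat h-h$ is $-\frac32\int\omega(\hat h-h)$. Since $H$ is convex, this gives (2.5). For a minimizer on $H_s$, $\omega$ is even, and we use the even part of $\hat h$.

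Finally, $f$ is not affine on $[0,1]$, so $\bar f>f(\frac12)$. Hence $M_0m_0<0$ just to the right of $\frac12$, and $h\equiv1$ violates (2.5). $\square$

It follows from (a) that if $Y$ has a unique minimizer on $H$ and it is even, then it is also the unique minimizer of $D$.

**Lemma 2.2.** Suppose that $Y(h)<D_0$.

(a) Each of $M$ and $m$ has one zero in $(-1,-\frac13)$ and one in $(\frac13,1)$, and $e>\frac12$.

(b) If the load is central, then the absolute values of these four zeros differ from $p_0$ by less than $2\eta$, and $Y(h)\ge D_0-\eta^2$.

*Proof.* Let $x_1<x_2$ be the zeros of $M$, or those of $m$. Choose $\hat M=\hat c+\hat tx-f$ and $\hat m=\hat e+\hat\tau x-|x|$ so that both vanish at $x_1$ and $x_2$. Then $\hat M\hat m\ge0$. Since $u\ge1$, Lemma 2.1(b) gives

$$0>Y(h)-D_0\ \ge\ \tfrac12\int\hat M\hat m-D_0=(\hat c-\bar f)(\hat e-\tfrac12)+\tfrac13\hat t\hat\tau.\tag{2.6}$$

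(a) After a reflection we may assume that $x_1+x_2\ge0$, so that $\hat t,\hat\tau\ge0$. If $x_1\ge0$, then $\hat e=0$ and $\hat c\le f(0)\le\bar f$, contradicting (2.6). Hence $x_1=-a_1$ and $x_2=a_2$, with $0<a_1\le a_2<1$ and $\hat e=2a_1a_2/(a_1+a_2)$.

Suppose that $\hat e\le\frac12$. Then (2.6) forces $\hat e<\frac12$ and $\hat c>\bar f$. Since $\hat c\le f(a_2)$, we have $a_1<\frac12<a_2$. Therefore

$$\hat c-\bar f\le\hat c-f(a_1)=\hat ta_1,\qquad \tfrac12-\hat e<a_2-\hat e=\hat\tau a_2 .$$

Moreover, $4a_1a_2<a_1+a_2\le1+a_1a_2$. The right side of (2.6) is thus at least $\hat t\hat\tau(\frac13-a_1a_2)\ge0$, a contradiction. So $\hat e>\frac12$. This means that $1/a_1+1/a_2<4$, and hence $a_1>\frac13$.

(b) Now $f(x_i)=|x_i|$, so $\hat c=\hat e$ and $\hat t=\hat\tau$. The right side of (2.6) equals $(\hat e-p_0)^2+\hat\tau^2/3-\eta^2$, which gives the bound on $Y$. Since $|x_i|=\hat e+\hat\tau x_i$, the Cauchy-Schwarz inequality gives $\big||x_i|-p_0\big|<\eta(1+3x_i^2)^{1/2}<2\eta$. $\square$

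We denote the zeros of $M$ by $a_+,-a_-$ and those of $m$ by $z_+,-z_-$. The set $Z\triangleq\{Mm<0\}$ consists of an interval $Z_+$ between $z_+$ and $a_+$, and an interval $Z_-$ between $-z_-$ and $-a_-$. Either may be empty.

## 3 BEAMS WITHOUT A SLOPE BOUND

Let $k\triangleq\rho^3-1$.

**Theorem 3.1.** If $\Gamma=\infty$, then $D$ has a unique minimizer on $H$, up to null sets. It equals $\alpha$ for $e<|x|<a$ and $1$ elsewhere. Here $e=\frac12+kd^2/2$ and $a=e+d<1$, where $d>0$ is the unique solution of

$$f(a)-\bar f+k\int_0^d[f(a)-f(a-r)]\,dr=0.\tag{3.1}$$

In particular, $D^*=D_s^*$.

*Proof.* Let $h$ minimize $Y$. By (2.5), $u=1+k\mathbf 1_Z$ almost everywhere.

We first show that $z_\pm<a_\pm$. We have $0=\int mu=2e-1+k\int_Zm$ and $e>\frac12$, so $m<0$ on one of the intervals $Z_\pm$. After a reflection, $z_+<a_+$. If $z_-\ge a_-$, then $xM>0>xm$ on all of $Z$. The equations

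$$\tfrac23t+k\int_ZxM=0,\qquad\tfrac23\tau+k\int_Zxm=0$$

then give $t<0<\tau$. Hence $a_+<a_-\le z_-<z_+$, a contradiction.

Next we show that $h$ is even. Let $\psi(x)\triangleq(c-f(x))/x$. Then $\psi'=-g/x^2$, where $g\triangleq c-f+xf'$ is nondecreasing on $[0,1]$ and $g(0)=M(0)>0$. For $x>0$,

$$M(\pm x)=x[\psi(x)-\psi(a_\pm)],\qquad m(\pm x)=ex[1/x-1/z_\pm].$$

For $0<z\le a<1$, let $W(x)\triangleq x^2(1+k\mathbf 1_{[z,a]}(x))$, and define

$$A(z,a)\triangleq\int_0^1\Big(\frac1x-\frac1z\Big)W,\qquad B(z,a)\triangleq\int_0^1[\psi(x)-\psi(a)]W,\qquad I\triangleq\int_0^1W.$$

Since $\int xmu=\int xMu=0$, the map $(A,B)$ has the same value at $(z_+,a_+)$ and at $(z_-,a_-)$. For $z<a$, its partial derivatives satisfy

$$A_z=\frac I{z^2},\quad A_a=-\frac{ka(a-z)}z,\quad B_a=\frac{Ig(a)}{a^2},\quad 0\le-B_z=kz^2[\psi(z)-\psi(a)]\le\frac{kg(a)z(a-z)}a.$$

Since $I>k(a^3-z^3)/3\ge kaz(a-z)$, we obtain

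$$A_zB_a-A_aB_z\ge g(a)\big[I^2/(az)^2-k^2(a-z)^2\big]>0.\tag{3.2}$$

Suppose that $a_-<a_+$. For $a\in[a_-,a_+]$,

$$A(z_-,a)\le A(z_-,a_-)<A(a_-,a_-)\le\tfrac12-\tfrac1{3a}=A(a,a).$$

Hence there is a unique $z(a)<a$ with $A(z(a),a)=A(z_-,a_-)$. The curve $z(\cdot)$ is $C^1$ and joins $z_-$ to $z_+$. By (3.2), $B$ strictly increases along it, a contradiction. The case $a_+<a_-$ is the same. So $a_+=a_-$, and $z_+=z_-$ because $A_z>0$.

Thus $h$ is even, $t=\tau=0$ and $z_\pm=e$. With $d=a-e$, the equations $\int mu=0$ and $\int Mu=0$ become $e=\frac12+kd^2/2$ and (3.1). The left side of (3.1) is negative as long as $f(a)=f(0)$. After that it is strictly increasing in $d$, by convexity of $f$. This proves uniqueness. $\square$

**Theorem 3.2.** For every $\Gamma\in(0,\infty]$,

$$\theta D_0\le D^*\le D_s^*<D_0,\qquad\text{where }\theta\triangleq\frac2{1+\rho^{3/2}}.\tag{3.3}$$

For each $\rho$, the infimum of $D^*/D_0$ over all loads and all finite $\Gamma$ equals $\theta$.

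*Proof.* The strict inequality is contained in Lemma 2.1. For the lower bound it suffices to consider the beam of Theorem 3.1. For any even $h$, (2.4) gives

$$D(h)=\int_0^1f(x)(x-e)u\,dx,\qquad\int_0^1(x-e)u\,dx=0.\tag{3.4}$$

Note that $\theta+k\theta^2/4=1$. The inequality $a<1$ reads $2d+kd^2<1$, so $d<\theta/2$.

Let $J(x)\triangleq(x-e)u-\theta(x-\frac12)$. This function has zero integral over $[0,1]$, and it is increasing on $[0,a)$ and on $(a,1]$. Moreover, $J(a+)=d(1-\theta-k\theta d/2)>0$. Hence $J$ changes sign once, from negative to positive. Since $f$ is nondecreasing on $[0,1]$, it follows that $D(h)-\theta D_0=\int_0^1fJ\ge0$.

To prove sharpness, let $q$ be supported in $w\le|x|\le1$, with $w>1-\theta/2$. Let $h=\alpha$ for $1-\theta/2<|x|<w$, and $h=1$ elsewhere. Replacing $f$ by $f-f(0)$ in (3.4), we obtain $D(h)/D_0\le(1-e)/(w-\frac12)$. As $w\to1$, the second equation in (3.4) gives $e\to1-\theta/2$, so this bound tends to $\theta$. Finally, $D$ is continuous under almost everywhere convergence, so $h$ can be replaced by a Lipschitz approximation. $\square$

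For $\beta/\alpha=5$, removing material can therefore divide the maximum deflection by more than six.

## 4 BEAMS WITH A SLOPE BOUND

Let $\rho_*=2.3285\ldots$ be the real root of $2\rho^3-3\rho^2-3\rho-2$, and let $s_*\triangleq1/\rho_*=0.4294\ldots$.

**Assumption 4.1.** The load is central, $\Gamma<\infty$, and $\rho^{4/3}\eta\le1/16$. $\square$

This assumption is in force throughout the section. Its last inequality holds automatically for central loads when $\rho\le\rho_*$.

**Notches** For $s\le1$, the *notch* $(p,s)$ is the profile

$$h(x)=\min\{1,\max\{\alpha,\ s+\Gamma|x-p|\}\}.$$

It has half-width $(1-s)/\Gamma$. It is V-shaped when $s\ge\alpha$ and has a flat bottom otherwise. With $v\triangleq u-1$, let $\phi$ and $\Sigma$ be the integrals of $v$ and $(x-p)^2v$ over the notch. Integrating over level sets, we find that $\phi=\Phi(s)/\Gamma$ and $\Sigma=S(s)/\Gamma^3$, where

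$$\Phi(s)\triangleq6\int_\alpha^1(r-s)_+r^{-4}dr,\qquad S(s)\triangleq2\int_\alpha^1(r-s)_+^3r^{-4}dr.\tag{4.1a}$$

Both functions are $C^1$ and strictly decreasing. Let $R\triangleq dS/d\Phi$, so that $d\Sigma/d\phi=R/\Gamma^2$. For $\alpha\le s\le1$,

$$\Phi=s^{-2}-3+2s,\qquad S=-2\ln s-2(1-s)-(1-s)^2-\tfrac23(1-s)^3,\qquad R=\frac{s^2(1-s)^2}{1+s+s^2}.\tag{4.1b}$$

On $(\alpha,1)$, $R'$ has the sign of $2-3s-3s^2-2s^3$, that is, of $s_*-s$. For $s\le\alpha$, $R(s)$ is the mean of $(r-s)^2$ with respect to $r^{-4}dr$ on $[\alpha,1]$. There both $R$ and $R/(1-s)^2$ are decreasing in $s$. We conclude the following.

(i) If $\rho\le\rho_*$, then $R$ is strictly decreasing, so $\Sigma$ is a strictly convex function of $\phi$.

(ii) If $\rho>\rho_*$, then $R'>0$ on $(\alpha,s_*)$, and $R$ is strictly decreasing on each of the two remaining intervals. In particular, $R\ge R(\alpha)$ on $(-\infty,s_*]$.

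(iii) In all cases, $R(s)\ge(1-s)^2/(3\rho^2)$.

**Structure of minimizers** Let $p_\pm\triangleq(a_\pm+z_\pm)/2$ and $d_\pm\triangleq(a_\pm-z_\pm)/2$.

**Lemma 4.2.** Let $h$ minimize $Y$ on $H$ or on $H_s$. Then $h$ consists of two notches $(p_+,s_+)$ and $(-p_-,s_-)$, contained in $\frac14<|x|<\frac34$, with

$$R(s_\pm)=\Gamma^2d_\pm^2.\tag{4.2}$$

*Proof.* By Lemma 2.2, $|d_\pm|<2\eta$, and for $x\ge1/4$,

$$(Mm)(\pm x)=C_\pm[(x-p_\pm)^2-d_\pm^2],\qquad C_\pm\triangleq(1\mp t)(1\mp\tau)>0.\tag{4.3}$$

Attach to each end of $Z_\pm$ an interval of length $\ell_\pm\triangleq(4\rho^4)^{1/3}|d_\pm|<0.2$. The enlarged intervals lie in $\frac14<|x|<\frac34$. If $d_\pm\ne0$, the integral of $\omega$ over either attached interval exceeds

$$C_\pm\ell_\pm^3/3=\tfrac43C_\pm\rho^4|d_\pm|^3\ \ge\ \int_{Z_\pm}|\omega|.\tag{4.4}$$

Let $U$ be a component of $\{h<1\}$. In (2.5), take $\hat h=\min\{h+\epsilon,1\}$ on $U$ and $\hat h=h$ elsewhere. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$, we obtain $\int_U\omega\le0$. So $U$ meets $Z$. If $U$ were not contained in one enlarged interval, it would contain an attached interval for each $Z_\pm$ that it meets, and (4.4) would give $\int_U\omega>0$. Hence $h=1$ outside the enlarged intervals. If $d_\pm=0$, this proves the assertion on that side, with $s_\pm=1$.

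Now let $Z_+=(\xi_1,\xi_2)$ be nonempty. On $[0,1]$ define

$$\hat h(x)\triangleq\min\{1,\max\{\alpha,\ h(\xi_1)-\Gamma(x-\xi_1),\ h(\xi_2)+\Gamma(x-\xi_2)\}\},$$

and let $\hat h=h$ on $[-1,0]$. The slope bound gives $\hat h\le h$ on $Z_+$ and $\hat h\ge h$ elsewhere. In particular $\hat h(0)=1$, so $\hat h\in H$. Since $\omega(\hat h-h)\ge0$ and $\omega\ne0$ almost everywhere, (2.5) forces $h=\hat h$. Thus $h$ is a notch $(p,s)$ on $[0,1]$. We have $s<1$, since otherwise a small notch inside $Z_+$ would violate (2.5).

Keep $M$ and $m$ fixed, and vary $(p,s)$. By (4.3),

$$\int_0^1Mmv=C_+\big[\Sigma+\phi\,((p-p_+)^2-d_+^2)\big].$$

A change of size $\epsilon$ in $(p,s)$ changes $h$ by $O(\epsilon)$ uniformly. By (2.5), it lowers this integral by at most $O(\epsilon^2)$. Both partial derivatives therefore vanish, which gives $p=p_+$ and (4.2). The left side is treated in the same way. $\square$

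Next, we define

$$\mathcal E(s)\triangleq\Sigma-\eta^2\frac{\phi}{1+\phi}.\tag{4.5}$$

**Lemma 4.3.** $D_s^*=D_0+\min_{s\le1}\mathcal E(s)$. The minimizers of $D$ on $H_s$ are the beams with notches $(\pm p_0,s)$, where $s$ minimizes $\mathcal E$. Every such $s$ satisfies $R(s)\le\eta^2\Gamma^2$ and $1-s\le\sqrt3\rho\eta\Gamma$.

*Proof.* Consider notches $(\pm p,s)$ contained in $\frac14\le|x|\le1$, and let $\xi\triangleq p-p_0$. On the right notch, $M_0=p_0+\eta-x$ and $m_0=p_0-\eta-x$. Hence $M=M_0+c_1$, where $(1+\phi)c_1=-\phi(\eta-\xi)$. By Lemma 2.1(b),

$$Y=D_0+\int_0^1(M_0+c_1)m_0v=D_0+\mathcal E(s)+\frac{\phi}{1+\phi}\,\xi^2.\tag{4.6}$$

The function $\mathcal E$ tends to infinity as $s\to-\infty$, and $d\mathcal E/d\phi=R/\Gamma^2-\eta^2/(1+\phi)^2$. So $\mathcal E$ has minimizers, and each satisfies $s<1$ and $R(s)\le\eta^2\Gamma^2$. By (iii), the corresponding notch has half-width at most $\sqrt3\rho\eta<1/8$, so it fits when centered at $p_0$. The result now follows from Lemma 4.2 and (4.6). $\square$

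**Theorem 4.4. (Symmetry)** Suppose that Assumption 4.1 holds, and that either $\rho\le\rho_*$ or $4\eta^2\Gamma^2\le R(\alpha)$. Then $D$ has a unique minimizer on $H$. It is the symmetric beam with notches $(\pm p_0,s)$, where $s$ is the unique minimizer of $\mathcal E$.

*Proof.* Let $h$ minimize $Y$ on $H$. If $\rho>\rho_*$, then (ii), (4.2) and Lemma 4.3 show that $s_\pm$ and all minimizers of $\mathcal E$ exceed $s_*$. In either case, then, all these values lie in an interval on which $R$ is strictly decreasing. On this interval $\mathcal E$ is strictly convex in $\phi$, so its minimizer is unique. It remains to show that $h$ is even.

For $x\in[0,1]$ we have

$$M(\pm x)=c(1-x/a_\pm)-(f(x)-x),\qquad m(\pm x)=e(1-x/z_\pm),$$

with $c,e>0$, and $u(\pm x)=1$ wherever $f(x)\ne x$. Hence the equations $\int xMu=\int xmu=0$ say that each of the two quantities

$$\frac12-\int_0^1x\Big(1-\frac x{p+d}\Big)u=\frac{\frac13+\Sigma-pd\phi}{p+d},\qquad \frac12-\int_0^1x\Big(1-\frac x{p-d}\Big)u=\frac{\frac13+\Sigma+pd\phi}{p-d}$$

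has the same value for the two halves of the beam. Write these values as $A-B$ and $A+B$. Then $A=p(\frac13+\Sigma+d^2\phi)/(p^2-d^2)>0$, and on each half

$$Ap-Bd=\tfrac13+\Sigma,\qquad B=d\phi+Ad/p.\tag{4.7}$$

Both $d_\pm$ have the sign of $B$, and $B\ne0$ because $h\not\equiv1$. Since (4.7) is unchanged when $B$ and $d$ both change sign, we may assume that $d_\pm>0$.

Suppose that $d_+>d_-$. By (4.2), $\Delta\triangleq\phi_+-\phi_->0$ and $\Sigma_+-\Sigma_-\le d_+^2\Delta$. Let $\zeta_\pm\triangleq d_\pm/p_\pm\in(0,1)$. The second and first equations in (4.7) give, respectively,

$$A(\zeta_--\zeta_+)=d_+\phi_+-d_-\phi_-\ge d_+\Delta,$$

$$A\,\frac{\zeta_--\zeta_+}{\zeta_+\zeta_-}=\frac{\frac13+\Sigma_+}{d_+}-\frac{\frac13+\Sigma_-}{d_-}<d_+\Delta.$$

These inequalities are incompatible, and the case $d_->d_+$ is the same. So $d_+=d_-$. Then $s_+=s_-$ by (4.2), and $p_+=p_-$ by (4.7). $\square$

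**Loss of symmetry** When $\rho>\rho_*$, a shallow notch and a deep notch can be equally good. We will show that one of each is then better than two of either, provided that $\eta$ is small.

Let $s_+<s_-$, and let $h$ consist of notches $(p_0,s_+)$ and $(-p_0,s_-)$ contained in $\frac14\le|x|\le1$. Write $\phi_\pm=\bar\phi\pm\tilde\phi$ and $\Sigma_\pm=\bar\Sigma\pm\tilde\Sigma$, and define

$$T\triangleq\frac{(1+\phi_+)(1+\phi_-)}{1+\bar\phi},\quad Q\triangleq\tfrac13+p_0^2(T-1)+\bar\Sigma,\quad n\triangleq\frac{\eta p_0\tilde\phi}{1+\bar\phi},\quad\lambda\triangleq\tfrac13-\tfrac12p_0+\bar\Sigma,\tag{4.8a}$$

$$G\triangleq\frac1{p_0^2T}-\frac1Q-\frac2{p_0^2}\Big(\frac\lambda Q+\frac{\tilde\Sigma}n\Big)^2.\tag{4.8b}$$

Note that $T\ge1$ and $0<\lambda<Q$.

**Lemma 4.5.** If $\tilde\Sigma\le n\le\eta/3$, then

$$D(h)\le D_0+\tfrac12[\mathcal E(s_+)+\mathcal E(s_-)]-Gn^2.\tag{4.9}$$

*Proof.* Write $M=M_0+c_1+tx$. The orthogonality conditions are

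$$(1+\bar\phi)c_1+p_0\tilde\phi\,t=-\eta\bar\phi,\qquad p_0\tilde\phi\,c_1+(\tfrac13+p_0^2\bar\phi+\bar\Sigma)t=\tilde\Sigma-\eta p_0\tilde\phi.\tag{4.10}$$

Eliminating $c_1$, we find that $t=(\tilde\Sigma-n)/Q$. By Lemma 2.1(b),

$$\begin{aligned}Y-D_0=\tfrac12\int Mm_0v&=\bar\Sigma-\eta^2\bar\phi-\eta\bar\phi c_1-t(\eta p_0\tilde\phi+\tilde\Sigma)\\&=\bar\Sigma-\frac{\eta^2\bar\phi}{1+\bar\phi}+\frac{n^2-\tilde\Sigma^2}Q\\&=\tfrac12[\mathcal E(s_+)+\mathcal E(s_-)]-\frac{n^2}{p_0^2T}+\frac{n^2-\tilde\Sigma^2}Q.\end{aligned}\tag{4.11}$$

The last step uses the fact that $T$ is the harmonic mean of $1+\phi_+$ and $1+\phi_-$.

The maximum deflection need not occur at midspan, so we must also estimate $y'(0)$. The boundary conditions and $\int xMu=0$ give

$$y'(0)=\tfrac12\int\Big(\operatorname{sgn}x-\frac x{p_0}\Big)Mu=\frac{\tilde\Sigma-t\lambda}{p_0}=\frac1{p_0}\Big[\tilde\Sigma+(n-\tilde\Sigma)\frac\lambda Q\Big].\tag{4.12}$$

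Hence $0\le y'(0)\le n/p_0<1/16$.

Next, $|t|\le3n\le\eta$, and $|c_1|\le(1+p_0)\eta$ by (4.10). On $[-\frac14,\frac14]$ we have $u=1$ and $M_0\ge\frac14+2\eta$, and therefore $y''=-M\le-\frac14$. It follows that the interior zero of $y'$ lies in $[0,\frac14]$, and that $D(h)\le Y+2y'(0)^2$. Combining this with (4.11) and (4.12), we obtain (4.9). $\square$

**Theorem 4.6. (Loss of symmetry)** For every $\rho>\rho_*$ there exists an $\eta_0>0$ with the following property. For every central load with $\eta\le\eta_0$, there is a nonempty open interval of slope bounds $\Gamma$ for which $D^*<D_s^*$.

*Proof.* Fix $s_0\in(\alpha,s_*)$. Let $\mu\triangleq\eta\Gamma$ range over $[\mu_1,1]$, where $\mu_1\triangleq R(\alpha)^{1/2}$. Then

$$\frac{d(\Gamma^3\mathcal E)}{d\Phi}=R-\frac{\mu^2}{(1+\eta\Phi/\mu)^2},\qquad\frac{d^2(\Gamma^3\mathcal E)}{d\Phi^2}\le\frac{dR}{d\Phi}+2\eta.\tag{4.13}$$

By (ii), $dR/d\Phi<0$ at $s_0$. Take $\eta$ so small that Assumption 4.1 holds, that $\eta\Phi(s_0)<3$, and that the second derivative in (4.13) is negative at $s_0$. Then $s_0$ never minimizes $\mathcal E$.

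When $\mu=\mu_1$, the first derivative in (4.13) is positive for $s\le s_0$. When $\mu=1$, it is negative for $s\ge s_0$, because $R\le1/16$ there. The minima of $\mathcal E$ over $s\le s_0$ and over $s\ge s_0$ are continuous in $\mu$, so they coincide for some $\mu\in[\mu_1,1]$. For this $\mu$, $\mathcal E$ has two global minimizers $s_+<s_0<s_-$.

By Lemma 4.3, the corresponding notches fit in $\frac14\le|x|\le1$, and $1-s_\pm\le\sqrt3\rho$. Hence $\phi_\pm=O(\eta)$, $\Sigma_\pm=O(\eta^3)$ and $0<n=O(\eta^2)$, with constants depending only on $\rho$. The equality $\mathcal E(s_+)=\mathcal E(s_-)$ is equivalent to $\tilde\Sigma=n\eta/(p_0T)$. Thus Lemma 4.5 applies for small $\eta$, and as $\eta\to0$,

$$G\to4-3-8(\tfrac14)^2=\tfrac12.$$

For small $\eta$ we conclude that $D(h)\le D_s^*-Gn^2<D_s^*$. With $s_\pm$ held fixed, both $D(h)$ and $D_s^*$ are continuous in $\Gamma$, so the inequality persists on an open interval. $\square$

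**Corollary 4.7.** The following are equivalent for the problem $\mathbf P$ with $|y|\le\delta$ as its only state constraint.

(a) For every central load, every slope bound and every $\delta$, if $\mathbf P$ is feasible, then it has a symmetric feasible point.

(b) $\beta/\alpha\le\rho_*$. $\square$

## 5 NUMERICAL RESULTS

In the example of Kirjner-Neto and Polak, $E=10^7$ psi, $L=50$ in, $b=5$ in, and the depth lies between 1 in and 5 in. A load of 1500 lb/in acts on the middle 10 in. The normal and shear stresses are limited to 30,000 psi and 15,000 psi. In our units,

$$\rho=5,\qquad\eta=1/300,\qquad D_0=241/3000,$$

and the unit of deflection is 0.225 in. Assumption 4.1 holds. For the original slope bound $\gamma=0.15$, Theorem 4.4 shows that the stiffest beam is unique and symmetric.

**Proposition 5.1.** Change the slope bound to $\gamma=12.1$ and the deflection limit to $0.01807497$ in. Then $\mathbf P$, including its stress constraints, is feasible, but no symmetric beam is feasible.

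*Proof.* Here $\Gamma=60.5$. Let $\nu\triangleq\eta\Gamma^2=12.20083\ldots$ and $X\triangleq\Gamma+\Phi$, so that $\Gamma^3\mathcal E=S-\nu^2/\Gamma+\nu^2/X$.

We first bound $\mathcal E$ from below. On $[0.2,1]$, $d\mathcal E/d\Phi$ has the sign of

$$\chi(s)\triangleq s(1-s)(\Gamma+s^{-2}-3+2s)-\nu(1+s+s^2)^{1/2}.$$

On $(0,1]$ we have $\chi'''\le-18+9\nu/8<0$, so $\chi$ has at most three zeros there. Moreover, $\chi(0+)=\infty$, $\chi(0.2)<-0.3$, $\chi(0.44)>0.06$ and $\chi(1)<0$. Hence, on $[0.2,0.44]$, $\mathcal E$ first increases and then decreases with $s$. It therefore suffices to consider the ranges $s\le0.2$ and $s\ge0.44$.

On each range, $S$ is convex in $\Phi$. We bound $S$ by its tangent at a point $s_1$ of the range, and minimize over $X>0$. This gives

$$\Gamma^3\mathcal E(s)\ge\Gamma^3\mathcal E(s_1)-\frac{[\nu-R(s_1)^{1/2}X(s_1)]^2}{X(s_1)}.\tag{5.1}$$

From (4.1b) we obtain the following values, rounded to six decimals.

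| $s_1$ | $\Phi$ | $S$ | $R$ | $\Gamma^3\mathcal E(s_1)$ | right side of (5.1) |
|---|---|---|---|---|---|
| 1/5 | 22.4 | 0.637542 | 16/775 | −0.027297 | −0.028308 |
| 1/2 | 2 | 0.052961 | 1/28 | −0.025775 | −0.028202 |

By Lemma 4.3, $D_s^*>D_0-0.0284\,\Gamma^{-3}$.

Now take $s_+=1/5$ and $s_-=1/2$ in Lemma 4.5. Then

$$T=1.177999,\quad Q=0.378430,\quad\lambda=0.081668,\quad n/\eta=0.07062,\quad\tilde\Sigma/n=0.005607.$$

Hence $G>0.321$ and $\Gamma^3n^2>0.01227$, and (4.9) gives $D(h)<D_0-0.0304\,\Gamma^{-3}$.

In inches, this beam deflects by less than $0.018075-3.08\times10^{-8}$, while every symmetric beam deflects by more than $0.018075-2.89\times10^{-8}$. The prescribed limit lies between these numbers.

Finally, the bounds on $c_1$ and $t$ in the proof of Lemma 4.5 give $|M|\le0.51$ everywhere, $|M|\le0.027$ on the notches, and $|M'|\le1.004$. The normal stress is $9000|M|/h^2$ psi and the shear stress is $450|M'|/h$ psi. They are below 6100 psi and 2300 psi, respectively. $\square$

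The feasible beam just constructed is 5 in deep, except for two V-shaped notches centered $12\frac7{12}$ in from midspan. One goes down to a depth of 1 in, and the other to 2.5 in. Since only $\gamma L/\beta$ enters (2.1), the same geometry arises with a gentle slope on a longer span.

The gap between $D^*$ and $D_s^*$ is tiny here. By Lemma 2.2(b), for central loads it never exceeds $\eta^2$. Its significance is that imposing symmetry can change the feasibility of $\mathbf P$, and of its discretizations. Theorem 3.7 of Kirjner-Neto and Polak states that every feasible point of $\mathbf P$ is a limit of feasible points of the approximating problems $\mathbf P_N$, and that every such limit is feasible for $\mathbf P$. Since $H_s$ is compact, it follows that, for the data of Proposition 5.1 and all large $N$, $\mathbf P_N$ is feasible but has no symmetric feasible point.

## 6 REFERENCES

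- Barnett, R. L. (1961) Minimum-weight design of beams for deflection, *J. Engineering Mechanics Division, ASCE*, **87**, 75-109.
- Cohen, J. E. and Horowitz, P. (1991) Paradoxical behaviour of mechanical and electrical networks, *Nature*, **352**, 699-701.
- Cox, S. J. and Overton, M. L. (1992) On the optimal design of columns against buckling, *SIAM J. Math. Anal.*, **23**, 287-325.
- De Weer, T., Sigmund, O. and Eichfelder, G. (2026) Novel insights into Pareto fronts in multiobjective topology optimization and a comparative study of scalarization strategies, arXiv:2606.16792.
- Guo, X., Ni, C., Cheng, G. and Du, Z. (2012) Some symmetry results for optimal solutions in structural optimization, *Struct. Multidisc. Optim.*, **46**, 631-645.
- Kanagasundaram, S. and Karihaloo, B. L. (1983) Optimal strength and stiffness design of beams, *J. Structural Engineering*, **109**, 221-237.
- Kirjner-Neto, C. and Polak, E. (1994) On the use of consistent approximations for the optimal design of beams, *University of California, Berkeley, Memo UCB/ERL M94/22*. The theorem number and the example quoted above are from the shorter paper of the same title.
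- Masur, E. F. (1975) Optimality in the presence of discreteness and discontinuity, in *Optimization in Structural Design* (eds. A. Sawczuk and Z. Mróz), Springer-Verlag.
- Niordson, F. (1983) Optimal design of elastic plates with a constraint on the slope of the thickness function, *Int. J. Solids and Structures*, **19**, 141-151.
- Shield, R. T. and Prager, W. (1970) Optimal structural design for given deflection, *ZAMP*, **21**, 513-523.
- Stolpe, M. (2010) On some fundamental properties of structural topology optimization problems, *Struct. Multidisc. Optim.*, **41**, 661-670.
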